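# Optimal Broadcast in Federated Fine-Tuning: The Number of Adapter Factors Sets the Error Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated fine-tuning with Low-Rank Adaptation (LoRA), a server aggregates the clients' adapters and broadcasts a new one. If heterogeneous clients take $E\ge2$ local steps at a fixed learning rate $\eta$, the squared gradient norm has an error floor. We determine how low the choice of broadcast can push this floor. The Sum-Product and Product-Sum operators leave a floor of order at least $(\eta E)^2$. A server that broadcasts three rescalings of the same update lowers it to $O((\eta E)^4)$, with no change to the clients. For an adapter with $D$ factors, the same method gives $O((\eta E)^{2D})$.

Our main result is a matching lower bound for LoRA, for three-factor adapters, and for Kronecker adapters with any $D\ge2$. We construct two client populations whose uploads have identical moments, up to any prescribed degree, after every bounded broadcast, although their global gradients differ by order $\eta^D$. For fixed $E$, the optimal floor is therefore $\Theta(\eta^{2D})$. For LoRA, a convex example with four clients shows that the dependence on $E$ is also sharp under either aggregation method.

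## 1 Introduction

Federated Learning (FL) trains one model on data held by $m$ clients [3]. LoRA [2] reduces the cost by freezing the pretrained weights $W_0$ and training an update $X=BA$ of rank at most $r$. Chen et al. [1] describe the server's role by an Aggregation-Broadcast Operator (ABO), which maps the uploads $(B_i,A_i)$ to the next common adapter. They single out two types.

**Sum-Product (SP) aggregation.** The server computes $\frac1m\sum_iB_iA_i$ and broadcasts the factors of its truncated singular value decomposition (SVD), as in FlexLoRA [4].

**Product-Sum (PS) aggregation.** The server computes and broadcasts $\frac1m\sum_iB_i$ and $\frac1m\sum_iA_i$, as in FedIT [5].

**Motivation.** The analysis in [1] bounds the gradient norm through the distance between the broadcast and the uploads. It calls PS optimal because PS minimizes this distance for the factors, and it attributes the weakness of SP to the broadcast phase. Minimizing an upper bound leaves three questions open.

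- Can a different broadcast, computed from the same aggregates, reach a smaller error?
- What is the smallest possible error, and do richer aggregates reduce it?
- Which property of the adapter determines the answer?

We keep the clients' procedure fixed, including $\eta$ and $E$, since an ABO does not control it.

**Contribution.**

- We give a broadcast rule with error $O\big(N^{-1}+(\eta EN)^{-2}+(\eta E)^{2D}\big)$ after $N$ rounds, for every multilinear adapter with $D$ factors (Theorem 1). It uses the PS aggregate and server memory, and it satisfies the weak convergence condition of [1]. For LoRA, the SP aggregate also suffices.
- We prove an $\Omega(\eta^{2D})$ lower bound for three families of adapters (Theorem 2). It allows unlimited rounds, memory, randomization, and averages of all polynomials of any fixed degree.
- We give two explicit examples for LoRA. The usual PS and SP broadcasts have floor $\Omega((\eta E)^2)$ (Proposition 1), and the best broadcast from either aggregate has floor $\Theta((\eta E)^4)$ for $E\ge3$ (Theorems 1 and 3).

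**Paper organization.** Section 2 reviews earlier work. Section 3 defines broadcast rules and gives the algorithm. Section 4 states the general bounds, and Section 5 gives the examples. All proofs are in the Appendix.

## 2 Related Work

**Federated Learning.** Local steps move the fixed point of FedAvg away from the optimum [7, 8]. The usual remedies change the local update, or combine a small local step with a larger server step [9, 10]. The closest work to our upper bound is by Mangold et al. [11]. They cancel the first-order bias of FedAvg by Richardson–Romberg extrapolation over the step size or the number of local steps. We use the same extrapolation principle with both quantities fixed. Our lower bounds use the classical two-point and moment-matching methods, together with Butcher's expansion in rooted trees [12].

**LoRA.** Rescaling $(B,A)$ to $(B/c,cA)$ preserves the model and changes the effective learning rates of the factors. This effect and the role of unequal learning rates are well known [13, 14, 15]. Symmetry teleportation [16] uses such transformations to accelerate centralized training. AdaLoRA [17] uses three factors, and KronA [18] uses a Kronecker product.

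**LoRA-based Federated Learning.** LoRA-FAIR [19] corrects the PS aggregate towards the SP aggregate. FedRot-LoRA [20] and the gauge-aware method of [21] treat the non-uniqueness of the factors as a source of aggregation error. We use it as a source of information. Peng et al. [22] find a third moment of the client signals in a two-step discrepancy between pooled and federated LoRA. A third moment also drives our Theorem 3, where we show that no sequence of broadcasts can separate it from the mean gradient. We know of no earlier lower bound over all broadcast rules for these adapters. Our proofs do not use the convergence theorems of [1].

## 3 Broadcast Rules

**Notation.** Vectors and matrices carry the Euclidean norm, and higher derivatives carry the induced operator norm. An *adapter with $D$ factors* is a multilinear map $X(Z)$ of $Z=(F_1,\dots,F_D)$ with $\|X(Z)\|\le\prod_j\|F_j\|$. We call the following adapters *standard*.

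1. **LoRA:** $X=BA\in\mathbb R^{d_1\times d_2}$, with inner dimension $1\le r<\min(d_1,d_2)$ and $D=2$.
2. **Three-factor:** $X=BSA\in\mathbb R^{d_1\times d_2}$, with $S\in\mathbb R^{r\times r}$, $1\le r\le\min(d_1,d_2)-2$ and $D=3$.
3. **Kronecker:** $X=F_1\otimes\dots\otimes F_D$, with $D\ge2$ and at least two entries in each factor.

We absorb $W_0$ into the client losses $\mathcal L_i(X)$ and write
$$\mathcal L=\frac1m\sum_i\mathcal L_i,\qquad f(Z)=\mathcal L(X(Z)),\qquad \tau=\eta E.$$
In each round, client $i$ starts from the broadcast, takes $E$ steps
$$Z\leftarrow Z-\eta\nabla_Z\mathcal L_i(X(Z);\xi),$$
and uploads the result $Z_i$. The samples $\xi$ are independent across steps and clients. We speak of *exact gradients* when there is no sampling.

A problem also specifies an initial adapter $Z_0$. We measure error by
$$\mathcal E(Z)=\|\nabla f(Z)\|^2+\max\{f(Z)-f(Z_0),0\}.$$
For LoRA, the first term is $\|\nabla_B\mathcal L\|^2+\|\nabla_A\mathcal L\|^2$, the measure used in [1]. The second term is needed because $Z=0$ is stationary for every loss. It vanishes for any descent method.

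**Definition 1 (Broadcast rule).** A broadcast rule of *degree* $k$ and *radius* $\rho$ sends one adapter of norm at most $\rho$ to all clients in each round. It then learns $\frac1m\sum_i\psi(Z_i)$ for every polynomial $\psi$ of degree at most $k$. After finitely many rounds it outputs an adapter $\hat Z$ with $\|\hat Z\|\le\rho$. It knows $\eta,E,m,Z_0$ and may use memory, randomness and unlimited computation.

A *PS rule* is a rule of degree one. An *SP rule* uses only $\frac1m\sum_iX(Z_i)$.

Sums of this kind are what secure aggregation [6] can provide. The definition includes both operators of [1] and the server optimizers of [10]. The radius plays the role of the bounded-adapter assumption in [1].

**Rescaled broadcast.** For $z\in[1/2,2]$, let $(s_1,\dots,s_D)=(z,\dots,z,z^{1-D})$. To *probe* $Z$ at $z$, the server broadcasts the factors $F_j/\sqrt{s_j}$, which represent the same update $X(Z)$. It receives the factor averages $\bar F_j$ and forms
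$$g(z)=\left(\frac{F_j-\sqrt{s_j}\,\bar F_j}{\tau s_j}\right)_{j=1}^D.$$

Fix $D^2-D+1$ distinct nodes $z_l\in[1/2,2]$. A Vandermonde system gives weights $\omega_l$ with
$$\sum_l\omega_lz_l^{\,e}=\mathbf 1_{e=0}\qquad\text{for all integers }-(D-1)^2\le e\le D-1.\tag{1}$$
The gradient estimate is $\hat g=\sum_l\omega_lg(z_l)$. For LoRA one can take
$$\hat g=5g(1)-2g(2)-2g(1/2).$$

**Algorithm 1 (Rescaled broadcast).** The inputs are $Z=Z_0$, a tolerance $\epsilon$, a smoothness bound $\beta$ and a repetition count $J$. Repeat the following while enough rounds remain.

1. Compute $\hat g$ at $Z$, averaging over $J$ repetitions of the probes.
2. If $\|\hat g\|\le4\epsilon$, stop.
3. Set $\gamma=\min\{1/\beta,\tau/\|\hat g\|\}$ and replace $Z$ by a least-norm factorization of $X(Z-\gamma\hat g)$.

Output the probed point $Z$ with the smallest $\|\hat g\|$.

## 4 Analysis

### 4.1 Assumptions

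**Assumption 1.** Each $\mathcal L_i(\cdot\,;\xi)$ is $C^{D+1}$, its derivatives of orders $1,\dots,D+1$ are bounded by $L$, and its expectation is $\mathcal L_i$.

**Assumption 2.** We have $\|Z_0\|\le C$. Whenever $f(Z)\le f(Z_0)$, the update $X(Z)$ has a factorization of norm at most $C$.

For LoRA, Assumption 1 adds one derivative to the smoothness and gradient bounds of [1]. For a standard adapter, an SVD or a rescaling gives a factorization of norm $O(\|X\|^{1/D})$. Assumption 2 then amounts to a bounded sublevel set of updates. It assumes nothing about the iterates.

### 4.2 Convergence Results

#### 4.2.1 Upper Bound

**Theorem 1.** Consider any adapter with $D$ factors, under Assumptions 1 and 2. There are $K,\tau_0>0$, depending only on $D,L,C$, such that the following hold for $\tau\le\tau_0$ and suitable $\epsilon,\beta$. Here $N$ is any number of rounds that allows one iteration.

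(a) With exact gradients and $J=1$, Algorithm 1 satisfies
$$\mathcal E(\hat Z)\le K\Big(\frac1N+\frac1{(\tau N)^2}+\tau^{2D}\Big).$$
Every broadcast product is within $K\tau$ of each product uploaded in the preceding round.

(b) With stochastic gradients, with probability at least $1-\delta$,
$$\mathcal E(\hat Z)\le K\Big(\frac JN+\frac{J^2}{(\tau N)^2}+\frac{\log(2N/\delta)}{mJ}+\tau^{2D}\Big).$$

(c) For LoRA, an SP rule satisfies the same bounds, with constants that may also depend on $r$.

The last sentence of (a) gives the weak convergence condition of [1],
$$\frac1m\sum_i\|\mathcal{PQ}-B_iA_i\|^2\le R^2\eta^2,$$
for the broadcast pair $(\mathcal P,\mathcal Q)$, with $R=KE$. When $N^{-1/2}\le\tau\le N^{-1/(2D)}$, the bound in (a) is $O(1/N)$. Taking $J=\lceil\sqrt N\rceil$ in (b) shows that noise does not raise the floor.

The mechanism is that a probe gives factor $j$ the learning rate $\eta s_j$. Drift terms of order below $D$ carry nonzero powers of $z$, so (1) removes them. At order $D$, the monomial $s_1\cdots s_D=1$ survives.

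#### 4.2.2 Lower Bound

A surviving monomial limits only this algorithm. Another rule might identify it from higher moments, from other factorizations, or from probes at other updates. The next theorem excludes all of these.

**Theorem 2.** Fix a standard adapter with $D$ factors, integers $E\ge2$ and $k\ge1$, and constants $L>0$ and $\rho\ge C>0$. There exist $m$ and $c>0$ with the following property. For every $0<\eta\le1/E$, there are two problems with $m$ clients, exact gradients and the same $Z_0$, both satisfying Assumptions 1 and 2, such that:

1. After every broadcast of norm at most $\rho$, their uploads have the same moments up to degree $k$.
2. Their errors satisfy $\mathcal E^+(Z)+\mathcal E^-(Z)\ge2c\,\eta^{2D}$ whenever $\|Z\|\le\rho$.

Consequently, every rule of degree $k$ and radius $\rho$ has
$$\mathbb E\,\mathcal E(\hat Z)\ge c\,\eta^{2D}$$
on one of the two problems, however many rounds it uses.

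The losses in the proof are $C^\infty$, and any fixed number of their derivatives can be bounded by $L$. Assuming more bounded derivatives therefore does not improve the exponent.

With exact gradients, Algorithm 1 has degree one and radius at most $2^DC$. The two theorems thus combine as follows.

**Corollary 1.** Fix a standard adapter, $E\ge2$, $k\ge1$, $L$, $C$ and $\rho\ge2^DC$. With exact gradients,
$$\inf_{\text{rules}}\ \sup_{\text{problems}}\ \mathbb E\,\mathcal E(\hat Z)=\Theta(\eta^{2D})\qquad(\eta\to0).$$
The infimum is over rules of degree $k$ and radius $\rho$. The supremum is over problems satisfying Assumptions 1 and 2, with any number of clients.

The optimal floor is $\Theta(\eta^4)$ for $BA$ and $\Theta(\eta^6)$ for $BSA$, although these adapters represent exactly the same updates.

## 5 Examples and Evaluation

We evaluate the two aggregation methods on explicit LoRA problems. Both examples use exact gradients, and their constants do not depend on $E$.

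### 5.1 The Usual Broadcasts

Take scalar factors, $x=ba$, $Z_0=(1,1)$, and two clients with
$$\mathcal L_1(x)=\sqrt{1+(x-1)^2}+x,\qquad\mathcal L_2(x)=-x.$$

**Proposition 1.** For every $\rho\ge2$ there are $c,\tau_0>0$ such that the following holds for $E\ge2$ and $\tau\le\tau_0$. If the broadcasts of the PS or SP operator of [1] have norm at most $\rho$, then infinitely many of them have $\mathcal E\ge c\tau^2$.

The SVD discards nothing here, so this floor is not caused by truncation.

### 5.2 Arbitrary Broadcasts

Take $d\times d$ updates and any rank $r\le d$. Fix $Z_0$ such that $X_0=X(Z_0)$ has norm $2$. For a number $\zeta\in(1,2)$, the problems $+$ and $-$ have the four convex losses
$$\pm\operatorname{tr}X,\qquad\pm\operatorname{tr}X,\qquad\mp\zeta\operatorname{tr}X,\qquad4\sqrt d\,\sqrt{1+\|X-X_0\|^2}.\tag{2}$$

**Theorem 3.** Let $E\ge3$ and $\tau\le1/4$. There is a $\zeta\in(1,2)$ such that every PS rule, even with unlimited radius, has
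$$\mathbb E\,\mathcal E(\hat Z)\ge\tau^4/2704$$
on one of the problems (2). For another $\zeta$, the same holds for every SP rule, already when $E\ge2$. Assumptions 1 and 2 hold with constants independent of $\eta$ and $E$.

## 6 Conclusion

Choosing the factorization to broadcast lets a server cancel the first $D-1$ orders of client drift. For the standard adapters, no rule based on moments of bounded degree can cancel the next order. For LoRA with $E\ge3$, the PS and SP aggregates have the same optimal floor, and neither usual broadcast attains it.

The upper bound uses memory, which the ABOs of [1] do not have. The lower bounds do not cover servers that inspect individual uploads, alter $W_0$, or change $\eta$ or $E$. The constant and the number of clients in Theorem 2 depend on $E$, $k$ and the adapter. For ordinary matrix products of four or more factors, we have proved only the upper bound.

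## References

[1] X. Chen, S. Chen, O. Tavallaie, N. Tran, S. Xiang, A. Zomaya. Convergence analysis of aggregation-broadcast in LoRA-enabled distributed fine-tuning. arXiv:2508.01348, 2025.

[2] E. Hu et al. LoRA: Low-rank adaptation of large language models. ICLR, 2022.

[3] B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[4] J. Bai et al. Federated fine-tuning of large language models under heterogeneous tasks and client resources. NeurIPS, 2024.

[5] J. Zhang et al. Towards building the federated GPT: Federated instruction tuning. ICASSP, 2024.

[6] K. Bonawitz et al. Practical secure aggregation for privacy-preserving machine learning. CCS, 2017.

[7] R. Pathak, M. Wainwright. FedSplit: An algorithmic framework for fast federated optimization. NeurIPS, 2020.

[8] Z. Charles, J. Konečný. Convergence and accuracy trade-offs in federated learning and meta-learning. AISTATS, 2021.

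[9] S. P. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.

[10] S. Reddi et al. Adaptive federated optimization. ICLR, 2021.

[11] P. Mangold, A. Durmus, A. Dieuleveut, S. Samsonov, E. Moulines. Refined analysis of constant step size federated averaging and federated Richardson-Romberg extrapolation. AISTATS, 2025. arXiv:2412.01389.

[12] E. Hairer, C. Lubich, G. Wanner. *Geometric Numerical Integration*, 2nd ed., Chapter III. Springer, 2006.

[13] S. Hayou, N. Ghosh, B. Yu. LoRA+: Efficient low rank adaptation of large models. ICML, 2024.

[14] J.-N. Yen et al. LoRA done RITE: Robust invariant transformation equilibration for LoRA optimization. ICLR, 2025.

[15] J. Schulman et al. LoRA without regret. Thinking Machines Lab, 2025.

[16] B. Zhao, N. Dehmamy, R. Walters, R. Yu. Symmetry teleportation for accelerated optimization. NeurIPS, 2022.

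[17] Q. Zhang et al. Adaptive budget allocation for parameter-efficient fine-tuning. ICLR, 2023.

[18] A. Edalati et al. KronA: Parameter efficient tuning with Kronecker adapter. arXiv:2212.10650, 2022.

[19] J. Bian et al. LoRA-FAIR: Federated LoRA fine-tuning with aggregation and initialization refinement. arXiv:2411.14961, 2024.

[20] H. Zhang, D. Kim, S. Cha, H. Vikalo. FedRot-LoRA: Mitigating rotational misalignment in federated LoRA. arXiv:2602.23638, 2026.

[21] J. Chen, C. Liu, J. Zhu. Beyond factor aggregation: Gauge-aware low-rank server representations for federated LoRA. arXiv:2605.06733, 2026.

[22] H. Peng, H. Yu, X. Li, Q. Yang. Why federated LoRA fails under data heterogeneity. arXiv:2602.01746, 2026.

## A Appendix

### A.1 Additional Notation

Let $\mathcal A$ be the algebra of polynomials in the entries of $X(Z)$, regarded as polynomials in $Z$. Gradients of elements of $\mathcal A$ are taken in $Z$. Put $n=D+1$.

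For $h\in\mathcal A$, let $\Phi_h=(\mathrm{id}-\eta\nabla h)^{\circ E}$ be the local training map. For a polynomial $\psi$ there is a finite expansion
$$\psi\circ\Phi_h=\sum_{j\ge0}\eta^j\Psi_j^\psi(h).\tag{3}$$
The map $\Phi_h$ depends only on $\eta h$, so $\Psi_j^\psi$ is homogeneous of degree $j$ in $h$. Also,
$$\Psi_1^\psi(h)=-E\langle\nabla\psi,\nabla h\rangle.\tag{4}$$

Call a vector field $V$ *realizable* if there are finitely many $h_\nu\in\mathcal A$ and signs $w_\nu\in\{\pm1\}$ such that
$$\sum_\nu w_\nu\Psi_n^\psi(h_\nu)=\langle\nabla\psi,V\rangle\qquad\text{for every polynomial }\psi.\tag{5}$$
By homogeneity, the realizable fields form a real vector space. If a family of realizable fields is polynomial in some parameters, interpolation shows that its coefficients are realizable.

Compare (4) and (5). If the gradient of an element of $\mathcal A$ is realizable, then an effect of order $\eta^{D+1}$ can imitate a change of the loss in every moment. This is the basis of Theorem 2.

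### A.2 Key Lemmas

We state three lemmas here and prove them in Section A.5.

**Lemma 1.** Under Assumption 1, let $\|Z\|\le C$ and let $\tau$ be sufficiently small. Then
$$\|\mathbb E\hat g-\nabla f(Z)\|\le K_1\tau^D,$$
and $\hat g$ is an average of $mJ$ independent vectors of norm at most $K_1$. The constants depend only on $D,L,C$. For LoRA, an estimate with these properties can be formed from $10J$ SP aggregates, with constants also depending on $r$.

**Lemma 2.** Let $D,E\ge2$. For all $p,x,y\in\mathcal A$, the field $p\,\|\nabla y\|^{2D}\nabla x$ is realizable.

**Lemma 3.** For a standard adapter and $E\ge2$, there is a nonconstant $h\in\mathcal A$ such that $\nabla h$ is realizable.

### A.3 Proof of Theorem 1

Let $\beta$ bound $\|\nabla^2f\|$ on the ball of radius $C+1$, and take $\tau_0\le1$. Suppose first that each estimate made at a point of norm at most $C$ has error at most $\epsilon$.

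If the algorithm stops at such a point, then $\|\nabla f(Z)\|\le5\epsilon$. Otherwise $\langle\nabla f(Z),\hat g\rangle\ge\frac34\|\hat g\|^2$. The step has length at most $\tau\le1$, so smoothness gives
$$f(Z)-f(Z-\gamma\hat g)\ge\frac\gamma4\|\hat g\|^2=\frac14\min\Big\{\frac{\|\hat g\|^2}\beta,\ \tau\|\hat g\|\Big\}.$$
By induction and Assumption 2, all iterates have norm at most $C$ and loss at most $f(Z_0)$. The total decrease is at most $\Delta=2LC^D$.

After $I$ iterations without stopping, the smallest estimate therefore satisfies
$$\|\hat g\|^2\le\frac{4\beta\Delta}I+\frac{16\Delta^2}{\tau^2I^2},$$
and at that point $\|\nabla f\|\le\frac54\|\hat g\|$. In both cases,
$$\mathcal E(\hat Z)=O\big(I^{-1}+(\tau I)^{-2}+\epsilon^2\big),$$
where the budget allows $I=\Theta(N/J)$ iterations.

With exact gradients, Lemma 1 permits $\epsilon=K_1\tau^D$. The proof of that lemma also shows that local training moves the product by $O(\tau)$. Consecutive broadcast products are equal or differ by $O(\tau)$. This proves (a).

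With stochastic gradients, condition on the past. Independence gives $\mathbb E\|\hat g-\mathbb E\hat g\|\le K_1/\sqrt{mJ}$. By the bounded-differences inequality, the error of the estimate is at most
$$\epsilon=K_1\tau^D+K_1\frac{1+\sqrt{2\log(N/\delta)}}{\sqrt{mJ}}$$
except with probability $\delta/N$. A union bound over the first iteration at which this fails proves (b). Using the SP estimate of Lemma 1 proves (c). ∎

### A.4 Proof of Theorem 2

Take $h$ from Lemma 3, and take $h_\nu,w_\nu$ satisfying (5) with $V=\nabla h$. Fix a polynomial in $X$ representing each of these functions.

**Step 1: matching the moments.** Choose $M\ge n$ so that (3) has no terms beyond $j=M$, for $h$ and all $h_\nu$, whenever $\deg\psi\le k$. For $j\in\{1,n\}$, the Vandermonde system
$$\sum_{t=0}^Mc_t\,t^i=\mathbf 1_{i=j},\qquad0\le i\le M,$$
has a rational solution. Multiply both solutions by a common denominator $\kappa>0$ and separate the positive and negative coefficients. This gives finite lists of integers $P_j^+,P_j^-$ with
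$$\sum_{t\in P_j^+}t^i-\sum_{t\in P_j^-}t^i=\kappa\mathbf 1_{i=j},\qquad0\le i\le M.\tag{6}$$
The case $i=0$ shows that $P_j^+$ and $P_j^-$ have equal length.

For a small $\varepsilon>0$, give population $\pm$ the following clients:

- for each $\nu$, one client with loss $\varepsilon th_\nu$ for each $t\in P_n^{\pm w_\nu}$;
- one client with loss $t\varepsilon^n\eta^Dh/E$ for each $t\in P_1^\pm$.

Let $\deg\psi\le k$. By (3)–(6), the sums of $\psi(Z_i)$ over the two populations differ by
$$\kappa\varepsilon^n\eta^n\Big(\sum_\nu w_\nu\Psi_n^\psi(h_\nu)+\frac1E\Psi_1^\psi(h)\Big)=0.$$
This holds at every broadcast. By (6) with $i=1$, the sums of the losses differ by
$$\mu h,\qquad\mu=\kappa\varepsilon^n\eta^D/E.$$

**Step 2: choosing the initial point.** Since $h$ is nonconstant, Euler's identity shows that $h^\circ(Z)=\langle\nabla h(Z),Z\rangle$ is a nonzero element of $\mathcal A$. Choose $Z_0$ of small norm with $h^\circ(Z_0)\ne0$, and put $X_0=X(Z_0)$. For small $\delta,c_0>0$,
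$$\|X(Z)-X_0\|\le\delta\quad\Longrightarrow\quad|h^\circ(Z)|\ge c_0.\tag{7}$$
Take $Z_0$ and $\delta$ small enough that $\|Z_0\|\le C$ and all updates in (7) have a factorization of norm at most $C$.

**Step 3: meeting the assumptions.** Multiply all losses of Step 1 by a smooth, compactly supported function $\chi(X)$ that equals one near $\{X(Z):\|Z\|\le\rho+1\}$. For small $\varepsilon$, their gradients in $Z$ have norm at most one on the ball of radius $\rho+1$. Since $\eta E\le1$, local trajectories starting in the ball of radius $\rho$ stay in the larger ball. The cutoff therefore changes no upload.

Add the same last client to both populations. Its loss is
$$a(X)=\lambda\sqrt{1+\|X-X_0\|^2}$$
minus the sum of the other losses in population $-$. The moments still match, which proves claim 1. The number of clients $m$ does not depend on $\eta$, and the global losses are
$$\mathcal L^-=a/m,\qquad\mathcal L^+=(a+\mu\chi h)/m.$$

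Choose $\lambda>0$ and then $\varepsilon>0$ small, independently of $\eta\le1$. This ensures Assumption 1 and
$$2\mu\sup|\chi h|\le c_1:=\tfrac\lambda2\big(\sqrt{1+\delta^2}-1\big).$$
In both problems, $\|X(Z)-X_0\|\ge\delta$ now implies $f^\pm(Z)-f^\pm(Z_0)\ge c_1/m$. Together with Step 2, this gives Assumption 2.

**Step 4: separating the errors.** Let $\|Z\|\le\rho$. If $\|X(Z)-X_0\|\ge\delta$, both errors are at least $c_1/m$. Otherwise (7) gives $\|\nabla h(Z)\|\ge c_0/\rho$, and
$$\mathcal E^+(Z)+\mathcal E^-(Z)\ge\tfrac12\|\nabla f^+(Z)-\nabla f^-(Z)\|^2\ge\frac{\mu^2c_0^2}{2m^2\rho^2}.$$
Since $\mu$ is a fixed multiple of $\eta^D$ and $\eta\le1$, claim 2 follows.

For each value of its random seed, a rule sees the same data in both problems and returns the same output. Taking expectations in claim 2 completes the proof. ∎

### A.5 Proof of Lemmas

#### A.5.1 Proof of Lemma 1

Fix a client and its samples, and let $f_t$ be its sample objective at step $t$. For $\theta\in\mathbb R^D$, let $\Theta$ multiply factor $j$ by $\theta_j$. Define
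$$Z^{(0)}=Z,\qquad Z^{(t+1)}=Z^{(t)}-\frac1E\Theta\nabla f_t(Z^{(t)}),\qquad G(\theta)=\frac1E\sum_{t<E}\nabla f_t(Z^{(t)}).$$
Then $Z^{(E)}=Z-\Theta G(\theta)$.

On the ball of radius $C+1$, the first $D+1$ derivatives of $f_t$ are bounded in terms of $D,L,C$. The trajectory stays in this ball for $\theta$ in a fixed neighborhood of zero.

Differentiate the recursion $j\le D$ times in $\theta$. If the lower derivatives are bounded, then
$$\|\partial_\theta^jZ^{(t+1)}\|\le\big(1+O(1/E)\big)\|\partial_\theta^jZ^{(t)}\|+O(1/E).$$
Induction on $j$ bounds all these derivatives uniformly in $E$ and $t\le E$. Taylor's theorem now gives
$$G(\theta)=\sum_{|\alpha|<D}c_\alpha\theta^\alpha+O(\|\theta\|^D),\qquad c_0=\frac1E\sum_{t<E}\nabla f_t(Z).\tag{8}$$

Because $\prod_js_j=1$, dividing each $F_j$ by $\sqrt{s_j}$ preserves $X$ and multiplies the $j$-th partial gradient by $\sqrt{s_j}$. After the rescaling is undone, a probe is therefore exactly the recursion above with $\theta=\tau s$. The client's contribution to $g(z)$ is $G(\tau s)$.

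For the chosen $s$, we have $s^\alpha=z^{|\alpha|-D\alpha_D}$. If $0<|\alpha|<D$, this exponent is nonzero modulo $D$ and lies between $-(D-1)^2$ and $D-1$. The law of $c_\alpha$ does not depend on $z$. Taking expectations in (8) and applying (1) thus leaves only $\mathbb Ec_0+O(\tau^D)$. Averaging over clients proves the bias bound. The contributions of different clients and repetitions are bounded and independent.

For the SP estimate, choose $U\in\mathbb R^{d_1\times r}$ and $V\in\mathbb R^{d_2\times r}$ with orthonormal columns whose spans contain the columns of $B$ and $A^\top$, respectively. Probe the factorization $(XV,V^\top)$, and let $\bar X(z)$ be the SP aggregate. Multiplying the two factors of $Z^{(E)}$ and using (8) gives
$$\mathbb E\,\frac{X-\bar X(z)}{\tau z}=\nabla\mathcal L(X)VV^\top+z^{-2}M_0+\tau\big(zM_1+z^{-1}M_2+z^{-3}M_3\big)+O(\tau^2),$$
where the $M_j$ do not depend on $z$. Five nodes extract the constant term.

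The transposed construction, starting from $(U,U^\top X)$, estimates $UU^\top\nabla\mathcal L(X)$. Multiplying the two estimates by $A^\top$ on the right and $B^\top$ on the left, respectively, gives $\nabla_Bf$ and $\nabla_Af$ with bias $O(\tau^2)$. Each client's product moves by $O(\tau)$, so its contribution is again bounded. ∎

#### A.5.2 Proof of Lemma 2

**Step 1: the tree expansion.** The coefficient of $\eta^j$ in $\Phi_h$, for $j\ge1$, is a linear combination of terms indexed by rooted trees with $j$ vertices. Each vertex carries a derivative of $h$, each edge contracts two indices, and the root has one free index. This follows by induction on the local step, since Taylor expansion of $\nabla h$ attaches earlier trees to a new root. The numerical coefficients depend on $E$ but not on the dimension. Each term contains $2j-1$ derivatives in total.

Now expand $\psi$. A term of $\Psi_n^\psi(h)$ that involves $\nabla^l\psi$ puts $2n-l$ derivatives on the $n$ copies of $h$. Write $\Psi_n^\psi(h_1,\dots,h_n)$ for the associated symmetric multilinear differential expression.

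Let $\varphi_1,\dots,\varphi_n\in\mathcal A$ sum to zero, and consider
$$\Psi_n^\psi\big(pe^{\lambda\varphi_1},e^{\lambda\varphi_2},\dots,e^{\lambda\varphi_n}\big).\tag{9}$$
The exponentials cancel, so this is a polynomial in $\lambda$ of degree at most $2n-1$. A term reaches that degree only if $l=1$ and every derivative falls on an exponential. The coefficient of $\lambda^{2n-1}$ is therefore
$$\big\langle\nabla\psi,\ p\,\Lambda(\nabla\varphi_1,\dots,\nabla\varphi_n)\big\rangle,$$
where
$$\Lambda(\xi_1,\dots,\xi_n)=\sum_Ta_T\,\xi_{\mathrm{root}(T)}\prod_{\{i,j\}\in T}\langle\xi_i,\xi_j\rangle.$$
The sum is over rooted trees on $\{1,\dots,n\}$, the product is over edges, and $\Lambda$ is symmetric.

We can also compute this coefficient by expanding the exponentials in (9). It is then a finite sum of values of $\Psi_n^\psi$ at elements of $\mathcal A$ that do not depend on $\psi$. Polarization puts this sum in the form (5). Hence
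$$p\,\Lambda(\nabla\varphi_1,\dots,\nabla\varphi_n)\ \text{ is realizable whenever }\ \textstyle\sum_j\varphi_j=0.\tag{10}$$

**Step 2: a nonzero coefficient.** For scalar arguments,
$$\Lambda(v)=v_1\cdots v_n\,W(v),\qquad W(v)=\sum_Ta_T\prod_jv_j^{\operatorname{ch}_T(j)},$$
where $\operatorname{ch}_T(j)$ counts the children of $j$. The polynomial $W$ is symmetric and homogeneous of degree $D$. We claim that
$$W(2,-1,-1,0,\dots,0)\ne0.\tag{11}$$

Consider the scalar iteration $x_{t+1}=x_t-\eta g(x_t)$ with $x_0=0$. By the tree expansion, $W(v)$ is the multilinear form of the $\eta^n$ coefficient of $x_E$, evaluated at the functions $g_j(x)=e^{v_jx}$. Set
$$-\eta g(x)=a+u(x),\qquad u(x)=b\,e^{2x}+c\,e^{-x}.$$
The left side of (11) is then a nonzero multiple of the coefficient of $a^{D-2}bc^2$ in $x_E$.

Expanding around $x_t=ta$, the part of $x_E$ that is cubic in $u$ is
$$\sum_{q<s<t}u'(ta)u'(sa)u(qa)+\frac12\sum_tu''(ta)\Big(\sum_{s<t}u(sa)\Big)^2,$$
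with all indices in $\{0,\dots,E-1\}$. Its coefficient of $bc^2$ equals
$$\sum_{q<s<t}\Big(2e^{a(2t-s-q)}-e^{a(2s-t-q)}+2e^{a(2q-s-t)}\Big)+\sum_{s<t}\Big(2e^{2a(t-s)}+e^{-a(t-s)}\Big).$$

Reflecting the indices by $t\mapsto E-1-t$ shows that the triple sum is even in $a$. Its even Taylor coefficients are nonnegative, because $|2s-t-q|\le2t-s-q$. The double sum is nonempty since $E\ge2$, and all its Taylor coefficients are positive since $2^{j+1}+(-1)^j>0$. This proves (11).

**Step 3: two realizable fields.** Let $H=\{v\in\mathbb R^n:\sum_jv_j=0\}$. By (11), some $v\in H$ has $v_1\cdots v_nW(v)\ne0$. Taking $\varphi_j=v_jy$ in (10) shows that $p\|\nabla y\|^{2D}\nabla y$ is realizable. Replace $y$ by $y+\varepsilon x$ and extract the coefficient of $\varepsilon$. This gives the realizable field
$$p\|\nabla y\|^{2D}\nabla x+2D\,p\|\nabla y\|^{2D-2}\langle\nabla x,\nabla y\rangle\nabla y.\tag{12}$$

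Next, $W$ does not vanish identically on $H\cap\{v_n=0\}$. If it did, symmetry would make it vanish on $n$ hyperplanes of $H$, which are distinct because $n\ge3$. A nonzero polynomial of degree $D<n$ cannot do so. Hence some $v\in H$ satisfies
$$v_n=0,\qquad c_*:=v_1\cdots v_{n-1}W(v)\ne0.$$

In (10), take $\varphi_1=v_1y-\varepsilon x$, $\varphi_n=\varepsilon x$, and $\varphi_j=v_jy$ otherwise. Every tree has an edge at vertex $n$. Only trees in which $n$ is a leaf other than the root contribute to the coefficient of $\varepsilon$. That coefficient is therefore a constant times
$$p\|\nabla y\|^{2D-2}\langle\nabla x,\nabla y\rangle\nabla y.$$
Evaluating $\Lambda$ at scalar arguments identifies the constant as $c_*$. This field is thus realizable, and subtracting $2D$ times it from (12) proves the lemma. ∎

#### A.5.3 Proof of Lemma 3

Let $\mathcal M$ be the $\mathcal A$-module generated by the functions $\|\nabla y\|^{2D}$, $y\in\mathcal A$. It suffices to find a nonzero $q\in\mathcal A\cap\mathcal M$. Multiplying by an entry of $X$ makes $q$ nonconstant, and Lemma 2 then shows that $\nabla(q^2)=2q\nabla q$ is realizable.

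Let $\mathbb F$ be the field of fractions of $\mathcal A$, and let $\mathbb F\mathcal M$ be the $\mathbb F$-span of $\mathcal M$. After clearing denominators, it is enough to show that $\mathbb F\mathcal M$ contains a nonzero element of $\mathbb F$. Since $\mathbb F$ consists of real rational functions, nonzero vectors over $\mathbb F$ have nonzero squared norm. In particular, orthogonalization works over $\mathbb F$.

Let $\mathcal J^*$ be the adjoint of the derivative of $Z\mapsto X(Z)$. For constant $Y$, we have $\nabla\langle Y,X\rangle=\mathcal J^*Y$. Hence every coefficient of the polynomial $Y\mapsto\|\mathcal J^*Y\|^{2D}$ lies in $\mathcal M$. It follows that $\|\mathcal J^*Y\|^{2D}\in\mathbb F\mathcal M$ for every $Y$ with entries in $\mathbb F$.

Apply this to $Y=\sum_jt_jY_j$ and extract the coefficient of $t_1^2\cdots t_D^2$. We obtain
$$\prod_{j=1}^D\|\mathcal J^*Y_j\|^2\in\mathbb F\mathcal M\quad\text{whenever the }\mathcal J^*Y_j\text{ are pairwise orthogonal.}\tag{13}$$

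**Kronecker adapters.** Regard the factors as vectors and $X$ as a tensor. A nonzero fiber of $X$ in mode $j$ is parallel to $F_j$. So there is a nonzero vector $\nu_j$ over $\mathbb F$ orthogonal to $F_j$.

Let $Y_j=e_1\otimes\dots\otimes\nu_j\otimes\dots\otimes e_1$, with $\nu_j$ in position $j$. The only nonzero block of $\mathcal J^*Y_j$ is block $j$, which equals $\nu_j\prod_{i\ne j}(F_i)_1$. The product in (13) is
$$X_{1,\dots,1}^{2(D-1)}\prod_j\|\nu_j\|^2,$$
a nonzero element of $\mathbb F$.

**LoRA.** Here $\mathcal J^*Y=(YA^\top,B^\top Y)$, and $X$ has rank $r$ over $\mathbb F$. Choose nonzero vectors $\nu,\pi$ over $\mathbb F$ with $\nu^\top X=0$ and $X\pi=0$. The factors have rank $r$ as matrices of rational functions, so $\nu^\top B=0$ and $A\pi=0$.

Taking $Y_1=\nu v^\top$ and $Y_2=u\pi^\top$ in (13), and dividing by $\|\nu\|^2\|\pi\|^2$, gives
$$\|B^\top u\|^2\|Av\|^2\in\mathbb F\mathcal M\qquad\text{for all vectors }u,v\text{ over }\mathbb F.$$

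Choose bases $(u_i)$ and $(v_i)$ of the column and row spaces of $X$ over $\mathbb F$, with $u_i^\top Xv_j=\mathbf 1_{i=j}$. Then $(B^\top u_i)$ and $(Av_i)$ are dual bases, so their Gram matrices are inverse to each other. Polarizing in $u$ and $v$ shows that $\mathbb F\mathcal M$ contains
$$\sum_{i,j}\langle B^\top u_i,B^\top u_j\rangle\langle Av_i,Av_j\rangle=r.\tag{14}$$

**Three-factor adapters.** Here $\mathcal J^*Y=(YA^\top S^\top,\ B^\top YA^\top,\ S^\top B^\top Y)$. Over $\mathbb F$, choose nonzero orthogonal left null vectors $\nu_1,\nu_2$ of $X$, and nonzero orthogonal right null vectors $\pi_1,\pi_2$. For $u$ in the column space and $v$ in the row space, write $\alpha(v)=\|SAv\|^2$ and $\beta(u)=\|S^\top B^\top u\|^2$. Then
$$\|\mathcal J^*(\nu_iv^\top)\|^2=\|\nu_i\|^2\alpha(v),\qquad\|\mathcal J^*(u\pi_i^\top)\|^2=\|\pi_i\|^2\beta(u),$$
$$\|\mathcal J^*(uv^\top)\|^2=\|u\|^2\alpha(v)+\|B^\top u\|^2\|Av\|^2+\|v\|^2\beta(u).$$

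The images of these five kinds of matrices are mutually orthogonal, even when each uses different vectors $u,v$. By (13), the space $\mathbb F\mathcal M$ contains the product of $\alpha(v')\beta(u')$ with each of $\alpha(v)$, $\beta(u)$ and $\|\mathcal J^*(uv^\top)\|^2$. By subtraction, it contains
$$\big(\|B^\top u\|^2\|SAv'\|^2\big)\big(\|(BS)^\top u'\|^2\|Av\|^2\big).$$
Polarize in all four vectors, and apply the identity (14) to the factorizations $B\cdot(SA)$ and $(BS)\cdot A$. This gives $r^2\in\mathbb F\mathcal M$. ∎

### A.6 Proof of Proposition 1

Write $\sigma=a^2+b^2$ and $g=\mathcal L_i'(x)$. One local step gives
$$x\mapsto x-\eta\sigma g+\eta^2g^2x,\qquad\sigma\mapsto\sigma-4\eta gx+\eta^2g^2\sigma.$$
After $E$ steps, the product is therefore
$$x-\tau\sigma g+\eta^2\tbinom E2\big(\sigma^2gg'+4xg^2\big)+E\eta^2xg^2+O(\tau^3),$$
with a constant depending only on $\rho$.

Suppose that $|x-1|\le\tau/(2\rho^2)$. Up to $O(\tau)$, the two clients have $(g,g')=(1,1)$ and $(-1,0)$. The average of the terms $\tau\sigma g$ has absolute value at most $\tau^2/4$. So SP increases $x$ by at least
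$$\eta^2(2E^2-E)-\tau^2/4-O(\tau^3).$$
The PS product is smaller than the SP product by $(b_1-b_2)(a_1-a_2)/4=\tau^2+O(\tau^3)$. Since $\eta^2(E^2-E)\ge\tau^2/2$, both operators increase $x$ by at least $\tau^2/8$ when $\tau$ is small.

Hence infinitely many broadcasts have $|x-1|>\tau/(2\rho^2)$. If $|x-1|\ge1/2$, then $f(Z)-f(Z_0)$ is at least a positive constant. Otherwise $\sigma\ge2|x|\ge1$, and $\|\nabla f\|^2=\sigma\mathcal L'(x)^2\ge(x-1)^2/5$. In either case $\mathcal E\ge c\tau^2$. ∎

### A.7 Proof of Theorem 3

Put $P=B+A^\top$ and $Q=B-A^\top$. A step on the loss $g\operatorname{tr}X$ multiplies $P$ by $1-\eta g$ and $Q$ by $1+\eta g$. Moreover,
$$4BA=PP^\top-QQ^\top+QP^\top-PQ^\top.$$
Let $l=E$ for PS and $l=2E$ for SP, so that $l\ge3$ and $\tau\le\eta l\le1/2$. The aggregate depends on the three slopes $g_i$ only through
$$\sum_i(1+\eta g_i)^l,\qquad\sum_i(1-\eta g_i)^l,\qquad\sum_i(1-\eta^2g_i^2)^E.\tag{15}$$

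Define
$$\phi(g)=\frac{(1+\eta g)^l-(1-\eta g)^l}{2\eta l}=g+\frac{(l-1)(l-2)}6\eta^2g^3+\cdots.$$
This odd polynomial has nonnegative coefficients. So there is a $\zeta\in(1,2)$ with $\phi(\zeta)=2\phi(1)$.

For the slopes $(1,1,-\zeta)$, the first two sums in (15) are equal. Reversing all signs exchanges these sums and preserves the third. The two problems thus give the same aggregate after every broadcast.

On $[0,2]$ we have $\phi'\le e^{2\eta l}\le e$. Therefore
$$2-\zeta\ge\frac{\phi(2)-2\phi(1)}e\ge\frac{(l-1)(l-2)\eta^2}e\ge\frac{2\tau^2}{9e}\ge\frac{\tau^2}{13}.$$
Since $f^+-f^-=\frac12(2-\zeta)\operatorname{tr}(BA)$ and $\|\nabla\operatorname{tr}(BA)\|=\|Z\|$,
$$\mathcal E^+(Z)+\mathcal E^-(Z)\ge\frac{(2-\zeta)^2}8\|Z\|^2\ge\frac{\tau^4}{1352}\|Z\|^2.\tag{16}$$

Let $s=\|X-X_0\|$. If $s\ge4/3$, then $\sqrt{1+s^2}-1\ge s/2$, and so
$$4\big(f^\pm(Z)-f^\pm(Z_0)\big)\ge2\sqrt d\,s-\sqrt d\,s\ge s.$$
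The sublevel sets of updates are thus uniformly bounded, which gives Assumption 2. Assumption 1 is immediate from (2).

If $\|Z\|\le1$, then $\|X\|\le1/2$ and $s\ge3/2$, so both errors are at least $3/8$. Together with (16), this gives $\mathcal E^+(Z)+\mathcal E^-(Z)\ge\tau^4/1352$ for every $Z$. The output of a rule has the same law in both problems, and the theorem follows. ∎
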